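# Local evaluation of decomposable Markov networks: a short proof that crux is sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider how the description length of a decomposable Markov network changes when several links are added at once. Xiang and Lee (2006) proved that the changes in parameter count and in entropy can be computed exactly from a set of variables called *crux*. We derive both results from one cancellation argument, which rests on the fact that a tree has one more node than it has links. The argument applies to every score formed by adding cluster terms and subtracting the corresponding separator terms. It also removes the assumption that the endpoints of the added links are pairwise adjacent.

**Keywords** Decomposable Markov networks · Junction forests · Description length · Local computation

## 1. Introduction

We consider scoring the candidates in a search for a decomposable Markov network (DMN), where a candidate may differ from the current network by several links. Such a search is needed in pseudo-independent domains, whose dependence can be invisible to a single added link. Since candidates are numerous, each should be scored from few variables.

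The main result of Xiang and Lee (2006) supplies such a set of variables, called crux. If both networks are reduced to crux, the increment in the number of parameters is unchanged (their Theorem 13), and so is the increment in entropy (their Theorem 19). Their proof removes clusters from a junction forest one at a time and relies on eight auxiliary results, besides the formulas for parameter count and entropy.

We leave the junction forests as they are. We subtract the local increment from the global one and look at a largest set whose term fails to cancel. Counting the clusters and separators that contain this set shows that it cannot exist. No result of Xiang and Lee is assumed.

Section 2 fixes terminology. Section 3 explains what cluster removal requires. Section 4 defines crux and gives the cancellation argument. Sections 5 and 6 apply it to parameter count and entropy. Section 7 credits earlier work and compares proofs.

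## 2. Background

### 2.1. Graphs and junction forests

Let $G=(V,E)$ be a finite undirected graph. A subset of $V$ is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. $G$ is *chordal* if each cycle of length at least four has a chord. The subgraph $G_R$ spanned by $R\subseteq V$ has node set $R$ and all links of $G$ within $R$. It is chordal whenever $G$ is.

A *junction forest* (JF) of $G$ is a forest whose nodes, called *clusters*, are the cliques of $G$, with the following property: any two clusters that intersect are joined by a path, and every cluster on that path contains their intersection. Each link is labeled by the intersection of its two clusters, called its *separator*. A graph has a JF if and only if it is chordal (Gavril, 1974). We use this fact only to know that the objects in our statements exist.

A *set function* $f$ assigns a real number to each subset of $V$, with $f(\emptyset)=0$. The *score* of a JF $F$ under $f$ is

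$$\sigma(F,f)=\sum_{\text{clusters }C}f(C)-\sum_{\text{separators }S}f(S),$$

where the second sum has one term for each link of $F$.

### 2.2. Decomposable Markov networks

Let $V$ be a set of variables with finitely many values each, and let $D_A$ be the set of configurations of $A\subseteq V$, with $|D_\emptyset|=1$. Fix a distribution $P^*(V)$, either the distribution behind the data or the empirical one. It need not be positive.

Let $F$ be a JF of a chordal graph $G$ over $V$. Root each tree of $F$, and list the clusters as $C_1,\dots,C_m$ with parents before children. Let $S_i$ be the separator between $C_i$ and its parent, with $S_i=\emptyset$ at a root. The DMN $M$ with structure $G$ has the joint distribution

$$P(V)=\prod_{i=1}^m P^*(C_i\setminus S_i\mid S_i). \tag{1}$$

A conditional distribution given a configuration of probability zero may be chosen arbitrarily.

No cluster listed before $C_i$ is a descendant of $C_i$. If such a cluster meets $C_i$, the path between them therefore passes through the parent of $C_i$. Hence $S_i$ consists of exactly those variables of $C_i$ that occur earlier, and Eq. (1) generates the variables in disjoint blocks $C_i\setminus S_i$.

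We write $N(M)$ for the number of unconstrained parameters in the conditional probability tables of Eq. (1), and $H(M)$ for the entropy of $P(V)$. The *reduced* DMN $M_R$ is built in the same way from any JF of $G_R$ and the marginal $P^*(R)$.

## 3. Limitation of cluster removal

Xiang and Lee repeatedly remove a cluster that is common to the old and new JFs and has at most one neighbor in the new one. They must show that such a cluster exists as long as any common cluster remains (their Lemma 2 and Propositions 4–6 and 12). They must also examine its position in the old JF, once for parameters and once for entropy (their Propositions 11, 17 and 18).

The existence step depends on their assumption that the endpoints of the added links form a complete set in the new graph. For example, let $G$ have nodes $a,b,c,d,e$ and links $\langle b,c\rangle,\langle c,d\rangle$. Add $\langle a,b\rangle$ and $\langle d,e\rangle$. The new JF is the chain

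$$\{a,b\}-\{b,c\}-\{c,d\}-\{d,e\}.$$

Both common clusters are internal, so removal cannot begin. The argument below does not depend on where the common clusters lie.

## 4. Crux and its cancellation property

**Definition 1.** Let $G$ be a chordal graph, and let $G'$ be a chordal graph obtained from $G$ by adding a set $L$ of links. The *crux* $R$ is the union of the cliques of $G'$ that are not cliques of $G$.

Xiang and Lee assume that a clique $C$ of $G'$ contains all endpoints of $L$, and they take only the new cliques that meet $C$. This gives the same set $R$. Indeed, a clique of $G'$ that misses $C$ contains no link of $L$, so it is already a clique of $G$.

For a nonempty set $X$ of variables, let $I_X(A)$ be $1$ if $X\subseteq A$ and $0$ otherwise. The following known fact says that the score under $I_X$ tests whether $X$ is complete.

**Lemma 2.** *Let $F$ be a JF of $G$, and let $X$ be a nonempty set of variables. Then $\sigma(F,I_X)$ is $1$ if $X$ is a complete set of nodes of $G$, and is $0$ otherwise.*

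**Proof:** If $X$ is not a complete set of nodes of $G$, no cluster or separator contains it. Otherwise some cluster contains $X$, and by the JF property all such clusters form a subtree. The separators containing $X$ label exactly the links of this subtree. A tree has one more node than it has links. □

The next theorem says that the global and local increments of any score agree.

**Theorem 3.** *Let $G$, $G'$ and $R$ be as in Definition 1. Let $F,F',F_R,F'_R$ be any JFs of $G,G',G_R,G'_R$, respectively. Then, for every set function $f$,*

$$\sigma(F',f)-\sigma(F,f)=\sigma(F'_R,f)-\sigma(F_R,f). \tag{2}$$

**Proof:** Subtract the right side from the left and collect like terms. The result is $\sum_{A\neq\emptyset}\lambda_A f(A)$, where the integers $\lambda_A$ do not depend on $f$. Suppose that they are not all zero, and let $X$ be a largest set with $\lambda_X\neq0$. For $f=I_X$, the two sides of Eq. (2) then differ by exactly $\lambda_X$.

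Call $X$ *new* if it is complete in $G'$ but not in $G$. By Lemma 2, the left side is $1$ if $X$ is new, and $0$ otherwise. Likewise, the right side is $1$ if $X$ is new and $X\subseteq R$, and $0$ otherwise. But a new set lies in a clique of $G'$, and that clique is not complete in $G$, so it is contained in $R$. The two sides are therefore equal, which contradicts $\lambda_X\neq0$. □

In the example of Section 3, crux is $\{a,b,d,e\}$, and both sides of Eq. (2) reduce to

$$f(\{a,b\})+f(\{d,e\})-f(\{a\})-f(\{b\})-f(\{d\})-f(\{e\}).$$

It remains to check that parameter count and entropy are scores. Both facts are standard, and we include their proofs.

## 5. Increment in model description length

The following theorem is Theorem 13 of Xiang and Lee (2006), without their condition on the endpoints of $L$.

**Theorem 4.** *Let $M$ and $M'$ be DMNs with structures $G$ and $G'$ as in Definition 1, and let $R$ be crux. Then*

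$$N(M')-N(M)=N(M'_R)-N(M_R).$$

**Proof:** Let $g(A)=|D_A|-1$. The number of unconstrained entries in the $i$th table of Eq. (1) is

$$|D_{S_i}|\,\bigl(|D_{C_i\setminus S_i}|-1\bigr)=g(C_i)-g(S_i).$$

Summing over $i$ gives $N(M)=\sigma(F,g)$, and likewise for the other three DMNs. Apply Theorem 3 with $f=g$. □

The value $\sigma(F,g)$ is the count $N$ in Corollary 10 of Xiang and Lee. Like their theorem, Theorem 4 concerns the parameter part of model description length. The bits that describe the forest and its clusters must be counted separately.

## 6. Increment in data description length

The following theorem is Theorem 19 of Xiang and Lee (2006), again without the condition on endpoints. Its right side is the value returned by their Algorithm 4.

**Theorem 5.** *Let $M$ and $M'$ be DMNs built from $P^*$ with structures $G$ and $G'$ as in Definition 1, and let $R$ be crux. Then*

$$H(M')-H(M)=H(M'_R)-H(M_R).$$

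**Proof:** Let $h(A)$ be the entropy of the marginal $P^*(A)$. Given the earlier blocks, Eq. (1) draws $C_i\setminus S_i$ from $P^*(C_i\setminus S_i\mid S_i)$. Hence $P$ agrees with $P^*$ on each root, and agreement passes from a parent to its child through their separator. Thus $P(C_i)=P^*(C_i)$ for every $i$. The chain rule for entropy now gives

$$H(M)=\sum_i H_P(C_i\setminus S_i\mid S_i)=\sum_i\bigl(h(C_i)-h(S_i)\bigr)=\sigma(F,h),$$

and likewise for the other three DMNs. Apply Theorem 3 with $f=h$. □

The description length of $K$ data cases is $K$ times the expectation of $\log_2(1/P(V))$ under $P^*$. Taking logarithms in Eq. (1) shows that this expectation is also $\sigma(F,h)$. The increment in data description length is therefore $K\,(H(M'_R)-H(M_R))$.

## 7. Related work

Crux and its sufficiency are due to Xiang and Lee (2001, 2006). The entropy formula in Section 6 appears in Wong and Xiang (1994). We know of no published proof of sufficiency by other authors, but two further proofs can be assembled from the literature.

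The first adds one link at a time. Frydenberg and Lauritzen (1989) showed that nested chordal graphs are connected by a chain of chordal graphs differing in single links. One can sum the single-link increment used in stepwise selection (e.g., Deshpande, Garofalakis, & Jordan, 2001) along this chain, and check that each step is unchanged by reduction to crux. Our proof needs neither the chain theorem nor the analysis of a single-link change.

The second expands the score over all complete sets, and it is the closest to ours. Srebro (2001) wrote the log-likelihood of a DMN as a sum of recursively defined weights of complete sets, and noted that description length decomposes similarly. Hemmecke, Lindner, and Studený (2010) expressed scores as affine functions of the characteristic imset, which for a chordal graph indicates the complete sets; see also Studený and Cussens (2017). Byrne and Dawid (2015, Theorem 3.13) used a perfect ordering of cliques to identify the Möbius inverse of this indicator with the signed count of cliques and separators. Each of these expansions yields sufficiency once one observes that new complete sets lie in crux.

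The idea of looking at all complete sets belongs to that line of work. Lemma 2 is the inverted form of Byrne and Dawid's theorem, and its proof by counting in a subtree is folklore. Choosing a largest set is the standard triangularity argument behind Möbius inversion. Our contribution is to apply these two elementary steps directly to the difference of the increments, so that no weights are constructed and no expansion or inversion formula is proved. The saving over this second route is smaller than the saving over the published proof.

## 8. Conclusion

Crux is sufficient because it contains every set that the added links make complete. One count in a tree and one choice of a largest set turn this observation into an identity for all set functions. The two sufficiency theorems of Xiang and Lee are instances of that identity, and they hold for every addition of links that preserves chordality.

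## References

Byrne, S., & Dawid, A. P. (2015). Structural Markov graph laws for Bayesian model uncertainty. *Annals of Statistics*, *43*(4), 1647–1681.

Deshpande, A., Garofalakis, M., & Jordan, M. I. (2001). Efficient stepwise selection in decomposable models. In *Proc. 17th Conf. on Uncertainty in Artificial Intelligence*. arXiv:1301.2267.

Frydenberg, M., & Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika*, *76*(3), 539–555.

Gavril, F. (1974). The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combinatorial Theory, Series B*, *16*, 47–56.

Hemmecke, R., Lindner, S., & Studený, M. (2010). Learning restricted Bayesian network structures. arXiv:1011.6664.

Srebro, N. (2001). Maximum likelihood bounded tree-width Markov networks. In *Proc. 17th Conf. on Uncertainty in Artificial Intelligence*. arXiv:1301.2311.

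Studený, M., & Cussens, J. (2017). Towards using the chordal graph polytope in learning decomposable models. *International Journal of Approximate Reasoning*, *88*, 259–281.

Wong, S. K. M., & Xiang, Y. (1994). Construction of a Markov network from data for probabilistic inference. In *Proc. 3rd Inter. Workshop on Rough Sets and Soft Computing* (pp. 562–569).

Xiang, Y., & Lee, J. (2001). Local score computation in learning belief networks. In *Advances in Artificial Intelligence*. Springer.

Xiang, Y., & Lee, J. (2006). Learning decomposable Markov networks in pseudo-independent domains with local evaluation. *Machine Learning*, *65*, 199–227.
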